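# Fair Matroid Selection with Sublogarithmic Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

The elements of an unknown matroid arrive in adversarial order, and an online algorithm must accept an independent set of them. The algorithm is $f$-fair if it accepts every element with probability at least $1/f$. Banihashem, Hajiaghayi, and Mittal gave an $\lceil\alpha(\ln k+1)\rceil$-fair algorithm for matroids of arboricity $\alpha$ and rank $k$. We show that this logarithmic factor is not optimal. For every matroid, using only independence queries on arrived elements, we obtain fairness $O(\alpha\log k/\log\log\log k)$. For linear matroids whose vectors are revealed online, we obtain $O(\alpha\log k/\log\log k)$. Both algorithms know upper bounds on $\alpha$ and $k$, and we place no restriction on their running time.

## 1 Introduction

In the matroid secretary problem [BIK07], weighted elements arrive in random order, and the goal is to accept a heavy independent set. A constant competitive ratio is now known for all matroids [Sin26], and so is the optimal ratio $e$ [Hua26]. These guarantees concern the optimal basis and promise nothing to the other elements.

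Banihashem, Hajiaghayi, and Mittal [BHM25] introduced *fair matroid selection*, which asks for a guarantee to every element. An adversary fixes a matroid and an arrival order. The algorithm may test the independence of sets of arrived elements. It decides on each element irrevocably and must keep the accepted set independent. It is *$f$-fair* if each element is accepted with probability at least $1/f$.

The benchmark is the *arboricity* $\alpha$, the least number of independent sets that cover the matroid. The best offline fairness lies in $(\alpha-1,\alpha]$ [BHM25]. The main theorem of [BHM25] achieves fairness $\lceil\alpha(\ln k+1)\rceil$ online for rank $k$, by coloring greedily with independent sets and accepting one random color. The same work removes the logarithm for laminar matroids, and for graphic matroids in random order. To our knowledge, no $o(\alpha\log k)$ bound was known for general matroids.

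### 1.1 Our contributions

Our main result improves the general bound by an unbounded factor, with the same oracle access and the same adversary.

**Theorem 1.** *Adversarial order fair matroid selection admits an $O(\alpha\log k/\log\log\log k)$-fair algorithm on all matroids, when upper bounds $\alpha$ and $k$ on the arboricity and rank are known.*

The precise statement is Theorem 4. Like greedy coloring, the algorithm passes elements through a sequence of stages. Each of our stages, however, reduces the remaining rank by an unbounded factor. This requires the selected elements to occupy very little of the rank of every fixed set. We achieve it by testing an arrival against the elements held in the actual run and also against parts of many hypothetical runs. To keep those parts small, the algorithm holds some elements that it has not accepted and releases them gradually.

With a representation, subspaces can replace the hypothetical runs, and the gain is larger.

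**Theorem 2.** *If each element reveals its vector in a fixed linear representation, over any field, then there is an $O(\alpha\log k/\log\log k)$-fair algorithm when $\alpha$ and $k$ are known.*

The precise statement is Theorem 5. For binary matroids, independence queries suffice, because fundamental circuits in the greedy basis give a representation online.

Both improvements are asymptotic, and the constants are large. Unlike greedy coloring, our algorithms are not efficient: they simulate every outcome of their own randomness. We do not determine the optimal dependence on $k$, and we do not treat algorithms with no prior knowledge.

**Map of the paper.** Section 2 introduces the rank quantities we use. Section 3 presents the two algorithms. Appendix A credits related techniques, and Appendix B contains the proofs.

## 2 Measuring Occupied Rank

Let $M$ be a matroid on $E$, with rank function $r$ and closure $\operatorname{cl}$. We assume that $r(E)\le k$ and that $E$ is a union of $\alpha$ independent sets. In particular, $M$ has no loops and $|E|\le\alpha k$.

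**Theorem 3** (Edmonds [Edm65])**.** *The ground set of a matroid can be partitioned into $m$ independent sets if and only if $|X|\le m\,r(X)$ for every set $X$.*

Write $X^{<e}$ for the elements of $X$ that arrive before $e$, and let $r(X\mid Y)=r(X\cup Y)-r(Y)$. The *overlap*, or local connectivity, of two sets is
$$\sqcap(X,Y)=r(X)-r(X\mid Y).$$
It is symmetric and monotone. Adding $e$ to $X$ raises it by one if $e\in\operatorname{cl}(X\cup Y)\setminus\operatorname{cl}(X)$, and otherwise leaves it unchanged. Since $r(Y\mid X)\le r(Y)$,
$$\sqcap(X\cup Y,V)\le\sqcap(X,V)+\sqcap(Y,X\cup V).\tag{1}$$

We also need a fractional version. For $y\in[0,1]^E$, let $y-e$ be $y$ with coordinate $e$ set to zero, and define
$$\Psi(y,U)=\max_{X\subseteq E}\,[\,y(X)-r(X\mid U)\,],$$
$$\partial_e(y,U)=\Psi(y,U)-\Psi(y-e,U),\qquad \Gamma_U(y)=\Psi(y,U)-\Psi(y,\emptyset).$$
The symbols $\vee$ and $\wedge$ denote coordinatewise maximum and minimum.

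**Lemma 1.**

*(a) If $y\le y'$ and $U\subseteq U'$, then $0\le\partial_e(y,U)\le\partial_e(y',U')$.*

*(b) $\Gamma_U(y)$ is nondecreasing in $y$ and lies in $[0,r(U)]$.*

*(c) If $e\notin\operatorname{cl}(\operatorname{supp}(y-e))$, then $\partial_e(y,\emptyset)=0$. If $e\in\operatorname{cl}(U\cup\{f\ne e:y_f=1\})$, then $\partial_e(y,U)=y_e$.*

**Definition 1.** *An element $e\in V$ is* crowded by $P$ in $V$ *if $\partial_e(\frac1{2\alpha}\mathbf 1_V,P)>0$.*

This depends only on the restriction of $M$ to $P\cup V$. By Lemma 1, it is preserved when $P$ or $V$ grows, and it holds whenever $P$ spans $e$.

**Lemma 2.** *The elements crowded by $P$ in $V$ have rank at most $2\sqcap(P,V)$. If $e\in V$ is not crowded, then $\partial_e(y,\emptyset)=0$ for every $y\le\mathbf 1_P\vee\frac1{2\alpha}\mathbf 1_V$.*

The last lemma controls the elements that a random set of small overlap spans unusually often.

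**Lemma 3.** *For every $U$ of rank $d$, there is a set $D\subseteq E$ with $|D|\le2\alpha d$ and the following property. Let $W$ be a random set with $\mathbb E\sqcap(W,X)\le2\rho\,r(X)$ for all $X$, and let $q_e=\Pr[e\in\operatorname{cl}(W\cup U)]$. Then*
$$\sum_{e\in E\setminus D:\ q_e>4\rho}q_e\le16\alpha\rho d.$$
*For a represented matroid, this also holds with $U$ and $X$ ranging over arbitrary sets of vectors.*

These lemmas are proved in Appendix B.1.

## 3 Adversarial Order Fair Matroid Selection

We assume that $k$ exceeds a sufficiently large absolute constant. For smaller $k$, the algorithm of [BHM25] is $O(\alpha)$-fair.

Both algorithms have stages $1,\dots,T$. An arrival visits the stages in order until one *admits* it. We write $V_t$ for the elements that have entered stage $t$, with $V_t=\emptyset$ for $t>T$. The stages are divided into eight *tracks* by their residues modulo 8, and only one randomly chosen track accepts elements.

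A *scenario* $\omega$ is an outcome of the remaining random choices, and the algorithms simulate all scenarios. Admission is deterministic. An admitted element *passes* a test in some scenarios, and it is *held* in some of those. Only elements held in the actual scenario $\omega^*$ can be accepted.

### 3.1 General matroids

Set
$$\lambda=(\ln\ln k)^{1/3},\qquad\varepsilon=256/\lambda,\qquad k_t=\varepsilon^{t-1}k.$$
Let $T$ be the largest $t$ with $k_t\ge1$, so that $T=\Theta(\log k/\log\log\log k)$. A *scale* is a power of two $u$ with $2\le u\le T$. Put
$$c=10^{-4},\qquad p=\frac c{\alpha T},\qquad\rho_t=T^{-1/2}\exp(\lambda^2t/T),\qquad\theta_{t,u}=\lambda\rho_t\sqrt{T/u}.$$

**Labels.** A scenario gives an independent label $\xi_e$ to each of the at most $\alpha k$ arrivals. The label takes each value in $\{1,\dots,2T\}$ with probability $p/(2T)$, and is $0$ otherwise. The scenario also contains an unused uniform number in $\{1,\dots,T\}$, which ensures $\Pr[\omega]\le1/T\le\theta_{t,u}$.

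For $t\le x\le2T$, let $W_{t,x}(\omega)$ be the set of elements held in $\omega$ at stages $t,t-8,t-16,\dots$ whose labels are at least $x$.

**Hypothetical runs.** Let $\Pi_{t,u}$ be a random set of scenarios that contains each $\omega$ independently with probability $\Pr[\omega]/\theta_{t,u}$. These samples are independent of everything else and serve only to define probabilities. A *rule* for $(t,u)$ assigns to each scenario a set $S(\omega)\subseteq W_{t,t+u}(\omega)$. We write $S(\Pi)=\bigcup_{\omega\in\Pi}S(\omega)$.

**Definition 2.** *A rule $S$ for $(t,u)$ is* self-supporting *if, for every $\omega$ and every $w\in S(\omega)$,*
$$\Pr\big[w\in\operatorname{cl}\big((S(\omega)-w)\cup V_t\cup S(\Pi_{t,u})\big)\big]\ge\tfrac12.$$

Unions of self-supporting rules are self-supporting, so there is a largest one, $S_{t,u}$. It can only grow as elements arrive. Define
$$R_{t,u}=S_{t,u}(\Pi_{t,u}),\qquad Q_t=V_{t+8}\cup\bigcup_{s=t+8,\,t+16,\dots}\ \bigcup_uR_{s,u},$$
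$$P_{t,u}(\omega)=W_{t,t}(\omega)\cup R_{t,u}\cup Q_t.$$
The *risk* of an element $e$ that has just entered $V_t$ is
$$\pi_t(e,\omega)=\sum_u\Pr\big[e\text{ is crowded by }P_{t,u}(\omega)\text{ in }V_t\big].$$
The probability is over the samples, and $P_{t,u}(\omega)$ is taken just before the arrival of $e$. We say that $e$ *passes* in $\omega$ if $\pi_t(e,\omega)\le1/4$.

---

**Algorithm 1:** Fair selection on general matroids.

Draw a scenario $\omega^*$ and a uniformly random track. When $e$ arrives, do the following for $t=1,\dots,T$.

1. If $r(V_t+e)>k_t$, discard $e$ and stop. Otherwise insert $e$ into $V_t$.
2. If $\mathbb E_\omega\,\pi_t(e,\omega)>1/8$, continue to the next stage.
3. Otherwise admit $e$. Hold it in every scenario in which it passes and $\xi_e\ge t$.
4. Accept $e$ if $t$ is in the chosen track and, in $\omega^*$, $e$ is held and $\xi_e\ge T$. Stop.

After processing $e$, recompute the rules $S_{t,u}$.

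---

Every step uses only the restriction of $M$ to the arrived elements.

**Theorem 4.** *Algorithm 1 accepts an independent set and accepts each element with probability at least $p/32$. It is therefore $O(\alpha\log k/\log\log\log k)$-fair.*

We outline the analysis. For every set $U$ of rank $d$, we show that the held set at stage $t$ has expected overlap at most $\rho_td$ with $U$. A simple count shows that $O(\alpha d)$ elements per stage threaten to increase this overlap. The hypothetical runs reduce the count to about $\alpha\theta_{t,u}d$, and they cost only about a $1/\lambda$ fraction of the stage's rank budget. Hence the remaining rank falls by a factor of order $\lambda$ per stage.

For this to work, the sets $R_{t,u}$ must be small, although circuits can be very long. The labels serve this purpose. A held element with $\xi_e<T$ is ignored by all stages after $\xi_e$, which tends to break long circuits.

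The proof is in Appendix B.2.

### 3.2 Linear matroids

Now elements are vectors in a finite-dimensional space. We reset the parameters to
$$T=\lfloor\log_2k\rfloor+1,\quad k_t=2^{1-t}k,\quad\gamma=\frac{\ln T}{4T},\quad p=\frac\gamma{4000\alpha},\quad\rho_t=T^{-1/2}\exp(\gamma t),\quad\theta_t=64\rho_t.$$
A scenario gives each arrival an independent coin that shows heads with probability $p$. Let $W_t(\omega)$ be the span of the elements held at stages $t,t-8,\dots$, and let $h_t(Z)=\mathbb E\dim(W_t\cap Z)$.

For a set $X$ of vectors, let $\operatorname{Cl}_t(X)$ be the largest subspace that minimizes $\theta_t\dim Z-h_t(Z)$ over all subspaces $Z\supseteq X$. Appendix B.3 shows that it exists. Put
$$C_t=\operatorname{Cl}_{t+8}(V_{t+8})+\operatorname{Cl}_{t+16}(V_{t+16})+\cdots.$$
Each stage has $4\alpha$ *bins*, which are initially empty independent sets.

---

**Algorithm 2:** Fair selection on linear matroids.

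Draw $\omega^*$ and a uniformly random track. When $e$ arrives, do the following for $t=1,\dots,T$.

1. If $r(V_t+e)>k_t$, discard $e$ and stop. Otherwise insert $e$ into $V_t$.
2. For each bin $A$ of stage $t$ such that $A+e$ is independent:
   - Say that $e$ *passes* in $\omega$ if $e\notin W_t(\omega)+\operatorname{Cl}_t(A)+C_t$. Then insert $e$ into $A$.
   - If $e$ passes with probability below $1/2$, continue to the next bin.
   - Otherwise admit $e$ through $A$. Hold it in every scenario in which it passes and its coin shows heads. Accept it if it is held in $\omega^*$ and $t$ is in the chosen track. Stop.

---

**Theorem 5.** *Algorithm 2 accepts an independent set and accepts each element with probability at least $p/16$. It is therefore $O(\alpha\log k/\log\log k)$-fair.*

The closure protects subspaces in which overlap is accumulating. As a result, the overlap bound grows by a factor $1+O(\alpha p)$ per stage. It starts at $T^{-1/2}$, so $\alpha pT$ can be of order $\log T$. The proof is in Appendix B.3.

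## A Further Related Work

**Coloring and contention resolution.** Faigle, Kern, and Turán [FKT89] studied greedy and online matroid partitioning. Our shrinking stages follow the outline of the greedy analysis in [BHM25]. The idea of protecting endangered elements by contracting them comes from the online contention resolution schemes of [FSZ16], which know the matroid in advance.

**Secretary algorithms.** Bounding the expected intersection of the accepted span with every subspace, and exploiting its supermodularity, is the method of [ABHM26] and [BDL+26] for linear matroids. Our overlap invariant is of the same kind. Those works preserve it by averaging over a random arrival order, which is unavailable here. Random thinning of an auxiliary independent set appears in [ABHM26, CLW26, Joy26]. The derivative formula and convexity used in Lemma 7 are standard properties of multilinear extensions [CCPV11].

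## B Omitted proofs

### B.1 Proofs for Section 2

*Proof of Lemma 1.* For any $y,y'$ and any $U\subseteq U'$,
$$\Psi(y,U)+\Psi(y',U')\le\Psi(y\wedge y',U)+\Psi(y\vee y',U').\tag{2}$$
Indeed, let $X$ and $X'$ attain the terms on the left, and use $X\cap X'$ and $X\cup X'$ on the right. The total weight does not decrease, and by submodularity the total rank does not increase.

For (a), apply (2) to $y$ and $y'-e$, and use that $\Psi$ is nondecreasing in its vector. For (b), apply (2) to vectors $y\ge y'$ and the sets $\emptyset\subseteq U$. The range follows from $0\le r(X)-r(X\mid U)\le r(U)$.

For the first part of (c), take a maximizer inside $\operatorname{supp}y$. If it contains $e$, deleting $e$ loses weight at most one and lowers the rank by one. For the second part, some maximizer for $y-e$ omits $e$ and contains all other elements of weight one. Adding $e$ to it costs no rank. ∎

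*Proof of Lemma 2.* Let $X\subseteq V$ attain $\Psi(\frac1{2\alpha}\mathbf 1_V,P)$. It contains every crowded element. Its value is nonnegative, so $r(X\mid P)\le|X|/(2\alpha)\le r(X)/2$. Thus $r(X)\le2\sqcap(P,X)\le2\sqcap(P,V)$.

An element $e$ that is not crowded lies outside $P$. Changing weights on $P$ shifts $\Psi(\cdot,P)$ by a constant, so $\partial_e(\mathbf 1_P\vee\frac1{2\alpha}\mathbf 1_V,P)=0$. Now apply Lemma 1(a). ∎

*Proof of Lemma 3.* Let $D\subseteq E$ maximize $|D|/(2\alpha)-r(D\mid U)$. As above, $r(D\mid U)\le r(D)/2$. Together with $r(D)\le d+r(D\mid U)$, this gives $r(D)\le2d$ and $r(D\mid U)\le d$. Hence $|D|\le2\alpha d$, and $\bar U=U\cup D$ has rank at most $2d$.

By optimality, $|X|\le2\alpha\,r(X\mid\bar U)$ for all $X\subseteq E\setminus D$. By Theorem 3, the set $H=\{e\in E\setminus D:q_e>4\rho\}$ splits into $2\alpha$ sets $H_i$ that are independent after contracting $\bar U$. For each $i$,
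$$|H_i\cap\operatorname{cl}(W\cup U)|\le|H_i|-r(H_i\mid W\cup\bar U)=\sqcap(W,\bar U\cup H_i)-\sqcap(W,\bar U).$$
Let $\mu=\sum_{e\in H}q_e$. Taking expectations and summing gives $\mu\le2\rho(4\alpha d+|H|)\le8\alpha\rho d+\mu/2$.

We used the arboricity bound only for subsets of $E$, so the proof also covers arbitrary sets of vectors. ∎

### B.2 Analysis of Algorithm 1

Fix the input and a track. For any integer $t\le T$, we now let $W_{t,x}$ consist of the elements held at stages at most $t$ of this track whose labels are at least $x$. It is empty for $t\le0$. Sets have their final values unless a time is specified.

**Lemma 4.** *For $x\ge t$, the set $W_{t,x}$ is independent. The elements held at stages at most $t$ of the track are determined by the values $\min(\xi_f,t)$ of the elements $f$ admitted at those stages.*

*Proof.* Let $e\in W_{t,x}$ be held at stage $s$. When $e$ arrives, all earlier elements of $W_{t,x}$ lie in $W_{s,s}\cup V_{s+8}$. If they spanned $e$, its risk would be at least one. This proves independence.

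The second claim follows by induction on arrivals, because the test at stage $s$ depends on the scenario only through the current $W_{s,s}$. ∎

Fix $U\subseteq E$ of rank $d$, and write
$$\nu_t(x)=\mathbb E\sqcap(W_{t,x},U).$$
For a stage $t$ of the track and $t\le x\le2T$, put $O=W_{t-1,x}$ and $I=W_{t,x}\setminus O$. An element $e$ admitted at stage $t$ is *exposed* if it passes and $e\in\operatorname{cl}(O\cup I^{<e}\cup U)$.

This event is independent of $\xi_e$. Passing and $I^{<e}$ depend on the labels of earlier arrivals, and $O$ depends on the labels of elements admitted at earlier stages. Adding $I$ to $O$ in arrival order therefore gives
$$\nu_t(x)-\nu_{t-1}(x)\le p\cdot\mathbb E[\text{number of exposed elements}].\tag{3}$$

The next lemma is the main step.

**Lemma 5.** *The expected number of exposed elements is at most $4\alpha d$. Moreover, suppose that $x\ge t+u$ for a scale $u$, and let*
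$$F=\{e:\Pr[e\in\operatorname{cl}(W_{t,t}\cup U)]\le4\rho_t\}.$$
*Then the expected number of exposed elements of $F$ is at most $16\alpha\theta_{t,u}d$.*

*Proof.* For the first claim, replace $F$ by $E$ and let $u$ be any scale. For the second, we may assume $x=t+u$, since raising $x$ only removes exposed elements. Write $\theta=\theta_{t,u}$ and $\Pi=\Pi_{t,u}$.

Let $B(\omega)$ be the set of exposed elements of $F$ outside $I$. An exposed element belongs to $I$ with conditional probability at most $p\le1/2$. It thus suffices to prove $\mathbb E|B|\le2\alpha d$ and $\mathbb E|B|\le8\alpha\theta d$, respectively.

*Step 1: a score.* Let $y_\omega=\mathbf 1_{O\cup I}+\frac1{2\alpha}\mathbf 1_B$, and call the elements of $O\cup B$ *special* in $\omega$. For a vector $z$ obtained from $y_\omega$ by setting coordinates to zero, define
$$\operatorname{sc}_\omega(z)=\sum_{e\text{ special}}\partial_e(z^{\le e},U),$$
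where $z^{\le e}$ retains the coordinates of $e$ and earlier arrivals.

If the coordinates of $y_\omega$ are inserted in any order, their marginals sum to $\Psi(y_\omega,U)$. Start from the arrival order and move $O$ to the front. By Lemma 1(a), the marginals of $I$ do not decrease, so the total marginal of $O\cup B$ does not increase. In the new order, each element of $B$ has marginal $1/(2\alpha)$ by Lemma 1(c). Hence
$$|B(\omega)|\le2\alpha\operatorname{sc}_\omega(y_\omega).\tag{4}$$

*Step 2: what passing guarantees.* Let $e$ be special in $\omega$, and take $R_{t,u}$ and $V_t$ just before its arrival. With probability at least $3/4$ over $\Pi$,
$$\partial_e(v,\emptyset)=0\quad\text{for all }v\le y_\omega^{\le e}\vee\mathbf 1_{R_{t,u}}\vee\tfrac1{2\alpha}\mathbf 1_{V_t}.\tag{5}$$
For $e\in B$, this follows from its test and Lemma 2. If $e\in O$ was held at stage $s<t$, then $\operatorname{supp}(v-e)\subseteq W_{s,s}(\omega)\cup Q_s$ at that time. Its test ensures that this set spans $e$ with probability at most $1/4$, and Lemma 1(c) applies.

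In particular, $\partial_e(y_\omega^{\le e},\emptyset)=0$ for every special $e$. Each term of $\operatorname{sc}_\omega(y_\omega)$ is therefore an increment of $\Gamma_U$ along the arrival order. Lemma 1(b) gives $\operatorname{sc}_\omega(y_\omega)\le d$, and (4) proves the first claim.

*Step 3: peeling.* Consider families $z=(z_\omega)$ obtained from $y=(y_\omega)$ by setting coordinates to zero. Define
$$z_\Pi=\bigvee_{\omega\in\Pi}z_\omega,\qquad N(z)=\mathbb E_\omega\operatorname{sc}_\omega(z_\omega),\qquad G(z)=\mathbb E_\Pi\,\Gamma_U(z_\Pi).$$
We will reduce $y$ to zero and charge the decrease of $N$ to that of $G$.

Call a pair $(\omega,w)$ with $z_\omega(w)=1$ *loose* if
$$\Pr\big[w\in\operatorname{cl}\big(\operatorname{supp}(z_\omega-w)\cup\operatorname{supp}z_{\Pi-\omega}\big)\big]<\tfrac12.$$
To *peel* it, set $z_\omega(w)$ to zero. Let $m=\partial_w(z_\omega,U)$. All arrival-order marginals of $z_\omega$ weakly decrease, and their sum decreases by $m$. So $N$ decreases by at most $\Pr[\omega]\,m$.

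With probability at least $\Pr[\omega]/(2\theta)$, the scenario $\omega$ is in $\Pi$ and $w$ is outside the displayed closure. On this event, peeling changes $z_\Pi$ to $z_\Pi-w$. It then lowers $\Gamma_U(z_\Pi)$ by $\partial_w(z_\Pi,U)-\partial_w(z_\Pi,\emptyset)\ge m$. In no outcome does $\Gamma_U(z_\Pi)$ increase. Thus peeling lowers $N$ by at most $2\theta$ times the decrease of $G$.

*Step 4: removing the last arrival.* Given a nonzero family $z$, let $e$ be the latest arrival in any of its supports. Set coordinate $e$ to zero in every scenario, and then peel until no loose pair remains. Call the result $z'$.

The supports of $z'$ contain only arrivals before $e$, and their elements of weight $1/(2\alpha)$ lie in $V_t$. As no pair is loose, the sets $\{w:z'_\omega(w)=1\}$ form a self-supporting rule just before $e$ arrives. They are therefore contained in $S_{t,u}(\omega)$ at that time.

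Let $\Omega_e$ be the set of scenarios in which $e$ is special and $z_\omega(e)>0$, and put $m_\omega=\partial_e(z_\omega,U)$. Setting coordinate $e$ to zero lowered $N$ by $\sum_{\omega\in\Omega_e}\Pr[\omega]\,m_\omega$. Since a special element is held or is an exposed element of $F$,
$$\Pr[\Omega_e]\le\max(p,4\rho_t)\le\theta/4.$$

For each $\omega\in\Omega_e$, consider the event that the following three conditions hold:

- $\omega\in\Pi$;
- no other scenario of $\Omega_e$ is in $\Pi$;
- statement (5) holds for the sample $\Pi-\omega$.

The last two conditions are jointly independent of the first. Each has probability at least $3/4$, since shrinking the sample preserves (5). So the event has probability at least $\Pr[\omega]/(2\theta)$, and the events for different $\omega$ are disjoint.

On this event, let $v=z_\omega\vee z'_{\Pi-\omega}$. The containment in $S_{t,u}$ shows that (5) applies to $v$. We also have $v\le z_\Pi$ and $z'_\Pi\le v-e$. Therefore
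$$\Gamma_U(z_\Pi)-\Gamma_U(z'_\Pi)\ge\Gamma_U(v)-\Gamma_U(v-e)=\partial_e(v,U)\ge m_\omega.$$
It follows that removing $e$ lowered $N$ by at most $2\theta(G(z)-G(z'))$. Step 3 gives the same bound for the subsequent peeling, so
$$N(z)-N(z')\le4\theta\,(G(z)-G(z')).$$
Repeating until the family is zero yields $N(y)\le4\theta G(y)\le4\theta d$. With (4), this proves the second claim. ∎

Let $D$ be the set that Lemma 3 assigns to $U$, and let $D_t$ consist of its elements admitted at stage $t$. Then $p\sum_t|D_t|\le2cd/T$.

**Lemma 6.** *For $1\le t\le T$ and $t\le x\le2T$, we have $\nu_t(t)\le\rho_td$ and*
$$\nu_t(x)-\nu_{t-1}(x)\le\frac{64c\lambda\rho_td}{\sqrt{T(x-t+1)}}+p|D_t|.\tag{6}$$

*Proof.* We use induction on $t$, for all $U$ at once. If $t$ is outside the track, the left side of (6) is zero. Otherwise, (3) and Lemma 5 bound it by $4cd/T$. This proves (6) when $x-t\le1$. It also gives
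$$\nu_t(t)\le\nu_{t-1}(t-1)+4cd/T\le2\rho_td$$
for every $U$, so Lemma 3 applies to $W_{t,t}$ with $\rho=\rho_t$.

For $x-t\ge2$, let $u$ be the largest scale that is at most $x-t$. Then $u\ge(x-t+1)/4$. Split the exposed elements into those in $D$, those outside $D\cup F$, and the rest. By Lemmas 3 and 5, their expected number is at most
$$|D_t|+16\alpha\rho_td+16\alpha\theta_{t,u}d\le|D_t|+32\alpha\theta_{t,u}d.$$
Now (3) gives (6).

Finally, sum (6) over stages $1,\dots,t$ with $x=t$. Since
$$\sum_{j\ge0}\frac{\exp(-\lambda^2j/T)}{\sqrt{j+1}}\le1+\frac{\sqrt{\pi T}}\lambda\le\frac{2\sqrt T}\lambda,$$
we get $\nu_t(t)\le128c\rho_td+2cd/T\le\rho_td$. ∎

Call $w\in W$ *pivotal for $U$* if $w\in\operatorname{cl}((W-w)\cup U)$.

**Lemma 7.** *In expectation, at most $\theta_{t,u}d/4$ elements of $W_{t,t+u}$ are pivotal for $U$.*

*Proof.* Condition on all the values $\min(\xi_e,t)$. By Lemma 4, this fixes the independent set $H=W_{t,t}$. The set $W_{t,x}$ is then distributed as $H_q$, which retains each element of $H$ independently with probability $q=(2T+1-x)/(2T+1-t)$. The function $\phi(q)=\mathbb E\sqcap(H_q,U)$ has derivative
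$$\phi'(q)=\sum_{w\in H}\Pr\big[w\in\operatorname{cl}((H_q-w)\cup U)\big].$$
This is nondecreasing in $q$, and the expected number of pivotal elements is $q\phi'(q)$. Removing the conditioning shows that $\nu_t$ is convex on $\{t,\dots,2T\}$. It also shows that, for $1\le v\le x-t$, the expected number of pivotal elements of $W_{t,x}$ is at most
$$2T\cdot\frac{\nu_t(x-v)-\nu_t(x)}v.\tag{7}$$

Fix $x=t+u$. For $v=u/2,u,2u,\dots$, define
$$\sigma_v=\frac{\nu_{x-2v}(x-v)-\nu_{x-2v}(x)}v,$$
which is zero once $x-2v\le0$. For $x-2v>0$, the inequality $\nu_{x-2v}(x)\ge\nu_{x-4v}(x)$ gives
$$v\sigma_v\le[\nu_{x-4v}(x-v)-\nu_{x-4v}(x)]+[\nu_{x-2v}(x-v)-\nu_{x-4v}(x-v)].$$
By convexity, the first bracket is at most $v\sigma_{2v}$. By (6), the second is at most $2v\cdot64c\lambda\rho_td/\sqrt{Tv}+2cd/T$. Hence
$$\sigma_v\le\sigma_{2v}+\frac{130c\lambda\rho_td}{\sqrt{Tv}}.$$
Summing the geometric series gives $\sigma_{u/2}\le650c\lambda\rho_td/\sqrt{Tu}$. With $v=u/2$, expression (7) is thus at most $1300c\,\theta_{t,u}d\le\theta_{t,u}d/4$. ∎

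**Lemma 8.** *For every stage $t$ and scale $u$, we have $\mathbb E|R_{t,u}|\le k_t$ and*
$$\mathbb E\sqcap(P_{t,u},V_t)\le\Big(\frac{2\rho_t}{\theta_{t,u}}+2\rho_t+3\varepsilon^8\log_2T\Big)k_t.$$

*Proof.* Drop the subscripts of $S$, $R$, $\Pi$, and $\theta$. The algorithm enforces $r(V_t)\le k_t$. Let $m=\mathbb E_\omega|S(\omega)|/\theta$, so that $\mathbb E|R|\le m$.

Each element of $S(\omega)$ is pivotal in $W_{t,t+u}(\omega)$ for $V_t\cup R$ with probability at least $1/2$. The set $R$ is independent of $\omega$, so we may apply Lemma 7 to each of its values. This gives $\theta m/2\le\theta(k_t+m)/4$, and hence $m\le k_t$.

In the same way, Lemma 6 gives $\mathbb E\sqcap(W_{t,t},V_t\cup R)\le2\rho_tk_t$. Adding the sampled sets one at a time and using (1),
$$\mathbb E\sqcap(R,V_t)\le\sum_\omega\frac{\Pr[\omega]}\theta\,\mathbb E_\Pi\sqcap\big(S(\omega),V_t\cup S(\Pi-\omega)\big)\le\frac{2\rho_tk_t}\theta.$$
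By (1) again, adding $W_{t,t}$ raises the expected overlap by at most $2\rho_tk_t$. Adding $Q_t$ raises it by at most $\mathbb E\,r(Q_t)$. The first claim, applied to the later stages, bounds this by $3k_{t+8}\log_2T$. ∎

*Proof of Theorem 4.* Let $L_t$ be the set of elements of $V_t$ that stage $t$ does not admit, and let $X$ be a basis of $L_t$. Each element of $X$ had expected risk above $1/8$. An element that was crowded on arrival is also crowded by the final sets, for the same scenario and samples. So Lemma 2 gives
$$|X|/8\le\sum_u2\,\mathbb E\sqcap(P_{t,u},V_t).$$
Since $\sum_u\sqrt{u/T}\le4$, Lemma 8 yields
$$r(L_t)\le\Big(\frac{128}\lambda+32\rho_T\log_2T+48\varepsilon^8\log_2^2T\Big)k_t.$$
The first term is $\varepsilon/2$. The other two are $o(\varepsilon)$, because $\rho_T=T^{-1/2+o(1)}$ and $\log T=\Theta(\lambda^3)$. Thus $r(L_t)\le k_{t+1}$ for every stage of every track.

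Only elements of $L_t$ reach stage $t+1$, and $r(E)\le k_1$, so no element is discarded. Also $L_T$ is empty, since $k_{T+1}<1$. Every element is therefore admitted.

By Markov's inequality, an admitted element passes with probability at least $1/2$. Independently, its label is at least $T$ with probability at least $p/2$, and its track is chosen with probability $1/8$. So it is accepted with probability at least $p/32$. The accepted set is $W_{T,T}(\omega^*)$ for the chosen track, which is independent by Lemma 4. ∎

### B.3 Analysis of Algorithm 2

We first check that $\operatorname{Cl}_t$ is well defined and monotone. The function $g(Z)=\theta_t\dim Z-h_t(Z)$ takes finitely many values. It is submodular on subspaces, because $\dim(W\cap Z)$ is supermodular in $Z$. Its minimizers over $Z\supseteq X$ are thus closed under sums, and there is a largest one.

Let $g'$ be the same function at the same or a later time. For $W\subseteq W'$, the difference $\dim(W'\cap Z)-\dim(W\cap Z)$ is nondecreasing in $Z$. If $Z$ and $Z'$ are the corresponding closures of sets $X\subseteq X'$, then
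$$g'(Z+Z')-g'(Z')\le g(Z+Z')-g(Z')\le g(Z)-g(Z\cap Z')\le0.$$
Hence $Z\subseteq Z'$, so closures grow with time and with $X$. By optimality, a closure $Z$ also satisfies
$$h_t(Z^+)-h_t(Z)\le\theta_t(\dim Z^+-\dim Z)\quad\text{for all }Z^+\supseteq Z.\tag{8}$$

Fix a stage $t$ and a subspace $U$ of dimension $d$. Let $O$ be the final set of elements held at earlier stages of the track of $t$, and let $I$ be the final set held at stage $t$. An element admitted at stage $t$ is *exposed* if it passes in the bin that admits it and lies in the span of $O\cup I^{<e}\cup U$. This event is independent of its coin. As in (3), the final values satisfy
$$h_t(U)-h_{t-8}(U)\le p\cdot\mathbb E[\text{number of exposed elements}],\tag{9}$$
where $h_s=0$ for $s\le0$.

**Lemma 9.** *For each bin $A$ of stage $t$, there is a deterministic set $Y\subseteq A$ with $|Y|\le d$ such that, in expectation, at most $3\theta_td$ elements outside $Y$ are admitted through $A$ and exposed.*

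*Proof.* Write $\theta=\theta_t$. Consider the arrival of any element $e$. Let $W,h,Z$ denote $W_t,h_t,\operatorname{Cl}_t(A)$ just before the arrival, and use primes for their values just after it. Let $P=Z+\langle e\rangle$ if $e$ enters $A$, and $P=Z$ otherwise. Then $Z\subseteq P\subseteq Z'$.

Put $e$ in $Y$ if $r(U\mid P)<r(U\mid Z)$. This happens at most $d$ times. Define
$$\psi=h(Z+U)-h(Z)=r(U\mid Z)-\mathbb E\,r(U\mid W+Z),$$
$$\chi_e=r(U\mid W+Z)-r(U\mid W'+P)\in\{0,1\}.$$
Then
$$h'(P+U)-h'(P)=\psi+\mathbb E\chi_e-\mathbf 1[e\in Y].$$
If $e\in Y$, then $e\in Z+U$, so $\mathbb E\chi_e=\Pr[e\notin W+Z]\ge1-\theta$ by (8).

Next, let $K=(P+U)\cap Z'$ and $\Delta=\dim K-\dim P=r(U\mid P)-r(U\mid Z')$. Supermodularity gives $\psi'\ge h'(P+U)-h'(K)$. We claim that $h'(K)-h'(P)\le3\theta\Delta$. This is clear if $\Delta=0$. Otherwise, since $e$ is held with probability at most $p\le\theta$, (8) gives
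$$h'(K)-h'(P)\le p+h(K)-h(Z)\le p+\theta(\Delta+1)\le3\theta\Delta.$$
Combining these bounds,
$$\psi'-\psi\ge\mathbf 1[e\notin Y]\,\mathbb E\chi_e-3\theta\big(r(U\mid Z)-r(U\mid Z')\big).$$
Initially $\psi=0$, and (8) gives $\psi\le\theta\,r(U\mid Z)$ at the end. Summing over all arrivals yields $\sum_{e\notin Y}\mathbb E\chi_e\le3\theta d$.

Let $B$ be the set counted in the lemma. It remains to show $|B|\le\sum_{e\notin Y}\chi_e$. Given an order of $O\cup I\cup B$, call an element *redundant* if it is spanned by $U$ and its predecessors. The number of redundant elements does not depend on the order. Moving $O$ to the front of the arrival order makes all of $B$ redundant and preserves redundancy within $I\setminus B$. So at least $|B|$ elements of $O\cup B$ are redundant in the arrival order.

Each such element $e$ is outside $Y$. On arrival, it lies in both $W+Z+U$ and $W'+P$. It does not lie in $W+Z$. For $e\in B$, this is part of its test. For $e\in O$ held at stage $s$, it follows from its test and the inclusion $W+Z\subseteq W_s+C_s$. Hence $\chi_e=1$. ∎

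**Lemma 10.** *For every stage $t$ and subspace $U$ of dimension $d$, we have $h_t(U)\le\rho_td$.*

*Proof.* We use induction on $t$. By (9) and Lemma 9, stage $t$ adds at most $4\alpha p(3\theta_t+1)d\le\rho_td$. So $h_t(U)\le2\rho_td$ for all $U$, and Lemma 3 applies with $\rho=\rho_t$. Let $D_t$ be the part of its set $D$ admitted at stage $t$.

The sets $Y$ of the $4\alpha$ bins contain at most $4\alpha d$ elements in total. Split these according to whether they lie in $D$ and whether $q_e>4\rho_t$. The expected number of exposed elements is then at most
$$|D_t|+16\alpha\rho_td+4\rho_t\cdot4\alpha d+4\alpha\cdot3\theta_td=|D_t|+800\alpha\rho_td.$$
Sum (9) along the track, using $\sum_{s\le t}\rho_s\le2\rho_t/\gamma$. This gives $h_t(U)\le2\alpha pd+0.4\rho_td\le\rho_td$. ∎

*Proof of Theorem 5.* Let $X$ be either $V_t$ or a bin of stage $t$. At an arrival, $\operatorname{Cl}_t(X)$ grows first by the new element of $X$, if there is one, and then by some $j\ge0$ further dimensions. Record $j$ vectors that generate this further growth, and let $J$ be the set of all recorded vectors.

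By optimality of the new closure, $h_t(\operatorname{Cl}_t(X))$ increases by at least $\theta_tj$ at this arrival. Summing over arrivals and using Lemma 10 gives $\theta_t|J|\le\rho_t(k_t+|J|)$. So $|J|\le k_t/63$. Applied to the sets $V_s$, this shows that
$$\dim C_t\le\tfrac{64}{63}(k_{t+8}+k_{t+16}+\cdots)\le k_t/128.$$

Now let $X$ be a bin $A$. An element $e\in A$ that fails its test there lies in $W_t+C_t+\langle J\rangle+\langle A^{<e}\rangle$. Since $A$ is independent, the expected number of failures is at most
$$h_t(\langle A\rangle)+\dim C_t+|J|\le\big(T^{-1/4}+\tfrac1{128}+\tfrac1{63}\big)k_t\le k_t/8.$$
Hence all but at most $k_t/4$ elements of $A$ are admitted through $A$.

Let $L_t$ be the set of elements of $V_t$ that stage $t$ does not admit. Each was offered to every bin of the stage, so every bin spans $L_t$. If $r(L_t)>k_t/2$, then each of the $4\alpha$ bins admits more than $k_t/4$ elements. This contradicts $|V_t|\le\alpha k_t$. Thus $r(L_t)\le k_{t+1}$, and every element is admitted, as in the proof of Theorem 4.

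Each element is therefore accepted with probability at least $\frac12\cdot p\cdot\frac18$. When an element is accepted at stage $t$, it lies outside $W_t(\omega^*)+C_t$, which contains all previously accepted elements. So the accepted set is independent. ∎
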